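# Training Sparse Radial Basis Function Networks for Nonlinear Elliptic PDEs: Global Convergence at Near-Optimal Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse radial basis function (RBF) networks solve a PDE by minimizing an $\ell_1$-regularized residual over Gaussians with variable centers and bandwidths. The existing error analysis concerns global minimizers of this nonconvex problem. We analyze the training itself.

We consider a second-order Dirichlet problem on a smooth bounded domain in $\mathbb R^d$ whose solution lies in the Besov space $B^s_{1,1}$, $s>d+2$. We treat two classes of equations. The first consists of possibly fully nonlinear equations for which the method of continuity applies, with a uniform Besov bound and a uniform $H^2$ estimate for the linearizations. The second consists of subcritical semilinear equations with an a priori bound and injective linearizations.

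We give a coordinatewise variant of the three-phase algorithm of Shao, Pieper and Tian, with the boundary condition imposed by a mask. When its tuning parameter is large enough, it goes from the empty network to $H^2$ error $O(\varepsilon)$ using $O(\varepsilon^{-d/(s-2)})$ single-neuron updates, $K=O(\varepsilon^{-d/(s-2-d/2)})$ collocation points and $O(K\log^{d+4}K)$ operations. Already for Poisson's equation, the number of points is optimal and the work is optimal up to logarithms. The width is optimal up to a logarithm among networks with polynomially bounded weights. For the semilinear class we also prove that every stationary point below a fixed loss level has objective value $O(\alpha)$, where $\alpha$ is the regularization parameter.

## 1. Introduction

This paper studies the cost of training a shallow Gaussian network to solve
$$
F[u](x):=F\big(x,u(x),\nabla u(x),\nabla^2u(x)\big)=f(x)\quad\text{in }D,\qquad u=0\quad\text{on }\partial D. \tag{1.1}
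$$
Here $D\subset\mathbb R^d$ is a bounded domain with $C^\infty$ boundary, $F$ is smooth, and $f\in C(\overline D)$. Smooth nonzero boundary data can be absorbed into $F$.

Adaptive wavelet and finite element methods have a complexity theory. For suitable equations they find an approximation of the best possible size, with work essentially proportional to the size of the discrete problem. Schaback and Wendland (2006) called for adaptive kernel methods that avoid large ill-conditioned systems. Shao, Pieper and Tian (2025) proposed such a method, which grows and prunes a Gaussian network under an $\ell_1$ penalty. They proved that global minimizers exist, can be chosen finite, and converge to the solution under well-posedness assumptions.

That theory does not say whether training finds a good network. The objective is nonconvex in the inner weights, and for a nonlinear equation it remains nonconvex at infinite width. Shao, Pieper and Tian leave three related questions open: the convergence of training, the justification of their continuation in the regularization parameter, and the design of updates that involve few neurons and few collocation points. We address the three together.

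*Structure of this section.* Section 1.1 describes the results and Section 1.2 compares them with earlier work. Section 1.3 contains the assumptions, and Section 1.4 is a guide to the remaining sections.

### 1.1 Summary of approach and contributions

Fix $s>d+2$ and set
$$
b=s-2,\qquad a=s-2-\tfrac d2 .
$$
Thus $b>d$, $a>d/2$ and $2b-2a=d$. Up to a constant factor, the features of Shao, Pieper and Tian are
$$
\varphi_\omega(x)=\sigma^{s-d}e^{-|x-y|^2/(2\sigma^2)},\qquad \omega=(y,\sigma)\in\Omega=D_1\times(0,1].
$$
We take $D_1$ to be a closed cube containing the $2$-neighborhood of $D$. A signed measure $\mu$ on $\Omega$ defines the network $u_\mu=\int\varphi_\omega\,d\mu$, and the objective is $L(u_\mu)+\alpha\|\mu\|$ for a squared residual $L$. The networks form a reproducing kernel Banach space (RKBS), which is $B^s_{1,1}(D)$ (Shao, Pieper and Tian, 2026).

Our contributions are the following.

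- *No spurious stationary points.* For the semilinear class of Assumption 2, every stationary point below a fixed loss level has objective value $O(\alpha)$ (Theorem 3). This covers the original features and the original loss with its boundary penalty.
- *Global convergence with rates.* Under Assumption 1 or 2, and with a sufficiently large tuning parameter, Algorithm 1 reaches $H^2$ error $O(\varepsilon)$ from the empty network after $O(\varepsilon^{-d/b})$ single-neuron updates (Theorem 8). Assumption 1 covers the Monge–Ampère and viscous Eikonal equations with smooth data.
- *Near-linear cost.* The algorithm uses $K=O(\varepsilon^{-d/a})$ collocation points and $O(K\log^{d+4}K)$ operations in total. It solves no linear system.
- *Matching lower bounds.* The exponents are sharp for Poisson's equation, in the sense of Theorem 7. A trial space fixed in advance needs dimension of order $\varepsilon^{-d/a}$, so the trained network is polynomially smaller.

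Algorithm 1 differs from the algorithm of Shao, Pieper and Tian. It draws its candidates once, with a density adapted to the bandwidth. It uses coordinate steps in place of Gauss–Newton steps, and it normalizes the boundary mask. Under Assumption 1 it also begins with a fixed number of continuation steps in the right-hand side.

The main difficulty is the redundancy of the dictionary. Boosting can build up large coefficients that cancel each other, and the optimal rate is lost if their mass grows by a fixed factor each time $\alpha$ is reduced. Coordinate steps are too slow to remove such mass at coarse scales. We show that they do not need to. The penalty removes it at fine scales, and coarse mass has little influence on later stages. A potential that discounts coarse scales makes this precise.

### 1.2 Related studies

#### 1.2.1 Training theory for neural and kernel solvers

Sirignano, Spiliopoulos and Cohen (2026) prove global convergence for a class of nonlinear PDEs in the limit of infinite width and infinite training time. Riedl, Sirignano and Spiliopoulos (2026) treat second-order methods in the overparameterized limit. Siegel et al. (2023) obtain finite-width rates for greedy training with convex objectives, including optimal rates for linear problems. Fernández and Zuazua (2026) prove that an adaptive descent method for Gaussians of fixed bandwidth converges to a stationary point. Chen, Owhadi and Schäfer (2025) give near-linear algorithms for the kernel matrices of Gaussian process (GP) solvers, and Hangelbroek and Ron (2010) prove $N$-term rates for Gaussians of variable bandwidth. We know of no earlier neural or kernel solver for nonlinear PDEs with a proof of global convergence, near-optimal width and near-optimal work.

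#### 1.2.2 Adaptive methods and coordinate descent

Our notion of optimality follows Cohen, Dahmen and DeVore (2001, 2003). See Stevenson (2003) for redundant systems and Gantner et al. (2021) for nonlinear finite element problems. Wavelet methods often control sparsity by a separate coarsening step, and Bachmayr and Schneider (2017) use soft thresholding for the analogous purpose in low-rank approximation.

Several other ideas used below are known. Coordinate descent with a decreasing penalty is the method of Friedman et al. (2007). Relaxation driven by a list of large residuals appears in Rüde (1993). The Newton direction is used to exclude spurious critical points of unregularized least squares by Lemoine and Münch (2021). Our estimate across scales is modeled on the hole-filling argument of Widman (1971). The lower bounds use standard bump constructions.

### 1.3 Notation, assumptions and examples

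Write $\iota u=(u,\nabla u,\nabla^2u)$, and let $F'$ be the gradient of $F$ with respect to these arguments. Set
$$
\mathcal V_0=\{u\in B^s_{1,1}(D):u=0\text{ on }\partial D\},\qquad f_\theta=(1-\theta)F[0]+\theta f .
$$
The following two assumptions are alternatives.

**Assumption 1 (Method of continuity).** There is a family $(u_\theta)_{0\le\theta\le1}$, bounded in $\mathcal V_0$ and continuous in $C^2(\overline D)$, with $u_0=0$ and $F[u_\theta]=f_\theta$. The linearizations $A_\theta v=F'(\cdot,\iota u_\theta)\cdot\iota v$ satisfy
$$
\|v\|_{H^2}\le C\|A_\theta v\|_{L^2}\qquad\text{for all }v\in H^2\cap H^1_0,\ \theta\in[0,1].
$$
We write $u^*=u_1$.

**Assumption 2 (Semilinear structure).** Let $\mathcal U,\mathcal F$ be Hilbert spaces, and let the RKBS $\mathcal V$ be continuously and densely embedded in $\mathcal U$. The residual has the form $\mathcal R=A+G:\mathcal U\to\mathcal F$, where:

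1. $A$ is a linear isomorphism, $G$ is $C^1$, and both $G$ and $DG$ map weakly convergent sequences to norm convergent ones.
2. $D\mathcal R(u)$ is injective for every $u$, and the sublevel sets of $L(u)=\frac12\|\mathcal R(u)\|_{\mathcal F}^2$ are bounded.
3. $\mathcal R$ has exactly one zero $u^*$, and $u^*\in\mathcal V$.

The *Dirichlet form* of this assumption is the case $\mathcal U=H^2\cap H_0^1$, $\mathcal F=L^2$, $\mathcal V=\mathcal V_0$ and $\mathcal R(u)=F[u]-f$.

**Examples.** Let the data be smooth.

(a) *Monge–Ampère.* Let $D$ and a smooth function $g$ be uniformly convex, let $F[u]=\det\nabla^2(g+u)$, and let $f>0$ on $\overline D$. Then $f_\theta>0$, and Caffarelli, Nirenberg and Spruck (1984) provide a smooth family $u_\theta$ with uniformly elliptic linearizations. The $H^2$ estimate is Lemma 9.17 of Gilbarg and Trudinger (2001). Hence Assumption 1 holds.

(b) *Viscous Eikonal.* Let $F[u]=-\nu\Delta u+|\nabla u|^2$ with $\nu>0$, and let $f\ge0$. Assumption 1 holds with $u_\theta=-\nu\log v_\theta$, where $-\nu^2\Delta v_\theta+\theta fv_\theta=0$ in $D$ and $v_\theta=1$ on $\partial D$.

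(c) *Semilinear Poisson.* For $F[u]=-\Delta u+u^3$ and $d\le5$, Assumption 2 holds in Dirichlet form. Indeed, $H^2$ embeds compactly in $L^6$, the nonlinearity is monotone, and $\|\Delta u\|_{L^2}\le\|F[u]\|_{L^2}$.

(d) *The model problem with boundary penalty.* Shao, Pieper and Tian consider $\mathcal R(u)=(-\Delta u+\phi(u)-f,\ u|_{\partial D}-g)$, where $\phi$ is smooth, nondecreasing, and constant near $\pm\infty$. Their loss uses $\mathcal F=L^2(D)\times L^2(\partial D)$. Let $\mathcal U$ be the completion of $C^\infty(\overline D)$ under the norm $\|(\Delta u,u|_{\partial D})\|_{\mathcal F}$. This space embeds in $H^{1/2}(D)$ (Lions and Magenes, 1972), hence compactly in some $L^p$ with $p>2$. That gives condition 1 with $\mathcal V=B^s_{1,1}(D)$. Conditions 2 and 3 follow from the monotonicity and boundedness of $\phi$ and from elliptic regularity.

*Constants.* The letter $C$ denotes constants that depend only on $D$, $s$, the equation and the mask introduced below. Further dependence is shown by a subscript.

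### 1.4 Outline of the paper

Section 2 contains the results that do not depend on an algorithm. Section 3 defines the algorithm and proves its convergence and cost bounds. Section 4 discusses what remains open, and Appendix A proves an approximation lemma.

## 2. Theoretical framework

Section 2.1 studies stationary points by a compactness argument. Section 2.2 shows that bounds on the dual variable at finitely many nodes, together with a bound at very small scales, control the derivative of the loss in every direction. Section 2.3 proves the lower bounds.

### 2.1 Stationary points of the regularized loss

The dual variable of a measure $\mu$ is $p(\omega)=DL(u_\mu)\varphi_\omega$. The first-order conditions are $|p|\le\alpha$ and $\int p\,d\mu=-\alpha\|\mu\|$. We allow some slack and call $\mu$ *$\alpha$-stationary* if
$$
|p|\le2\alpha\ \text{ on }\Omega,\qquad \int p\,d\mu\le-\tfrac\alpha2\|\mu\|. \tag{2.1}
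$$

**Theorem 3 (No spurious stationary points).** *Let Assumption 2 hold and fix $L_0>0$. There is a constant $C_{L_0}$ with the following properties for all $\alpha>0$.*

1. *Every $\alpha$-stationary $\mu$ with $L(u_\mu)\le L_0$ satisfies*
$$
L(u_\mu)+\alpha\|\mu\|\le C_{L_0}\alpha,\qquad \|u_\mu-u^*\|_{\mathcal U}\le C_{L_0}\sqrt\alpha .
$$
2. *Suppose that $L$ is a sum of integrals over $D$ and $\partial D$ of squared residuals, which are continuous in $(x,\iota u)$ together with their derivatives in $\iota u$. Let $\hat L$ be obtained from quadrature rules that converge weak-$*$. If the rule is fine enough, depending on $\alpha$ and $L_0$, then every $\mu$ that is $\alpha$-stationary for $\hat L$ and has $\hat L(u_\mu)+\alpha\|\mu\|\le L_0$ satisfies $\hat L(u_\mu)+\alpha\|\mu\|\le C_{L_0}\alpha$.*

The proof rests on the fact that an inexact Newton step can always be taken into one fixed ball of $\mathcal V$, however large $\|u\|_{\mathcal V}$ is.

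**Lemma 4.** *Under Assumption 2, for each $L_0$ there is $R$ with the following property. If $L(u)\le L_0$, then $\|u-u^*\|_{\mathcal U}\le R\|\mathcal R(u)\|$, and there is $w\in\mathcal V$ with*
$$
\|w\|_{\mathcal V}\le R,\qquad DL(u)(u-w)\ge L(u).
$$

*Proof.* Put $T(u,w)=\mathcal R(u)+D\mathcal R(u)(w-u)=Aw+G(u)+DG(u)(w-u)$. Since
$$
DL(u)(u-w)=\|\mathcal R(u)\|^2-\langle\mathcal R(u),T(u,w)\rangle,
$$
the last inequality of the lemma holds whenever $\|T(u,w)\|\le\frac12\|\mathcal R(u)\|$.

Suppose the lemma fails at $u_i$ for $R=i$, $i=1,2,\dots$. After passing to a subsequence, $u_i\rightharpoonup\bar u$. The operator $DG(\bar u)$ is compact, being the derivative of a compact map. By the Fredholm alternative, $D\mathcal R(\bar u)$ is an isomorphism.

First let $\mathcal R(\bar u)\ne0$. By density, some $w\in\mathcal V$ has $\|T(\bar u,w)\|\le\frac14\|\mathcal R(\bar u)\|$. We have $T(u_i,w)\to T(\bar u,w)$ in norm and $\liminf\|\mathcal R(u_i)\|\ge\|\mathcal R(\bar u)\|>0$. Since $(u_i)$ is bounded, all conclusions hold for large $i$, a contradiction.

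Now let $\bar u=u^*$. The derivative $DG$ converges to $DG(u^*)$ uniformly on the segments from $u^*$ to $u_i$. Therefore
$$
\|T(u_i,u^*)\|=o(1)\|u_i-u^*\|,\qquad \|\mathcal R(u_i)\|\ge(c-o(1))\|u_i-u^*\|
$$
for some $c>0$. The choice $w=u^*$ gives a contradiction again. ∎

*Proof of Theorem 3.* Lemma 4 and (2.1) give
$$
L(u_\mu)\le DL(u_\mu)(u_\mu-w)\le-\tfrac\alpha2\|\mu\|+2\alpha R,
$$
which proves part 1.

For part 2, use Lemma 4 at the level $L_0+1$. Balls of $\mathcal V$ are relatively compact in $C^2(\overline D)$. Hence $\hat L(u)\to L(u)$ and $D\hat L(u)(u-w)\to DL(u)(u-w)$ uniformly for $\|u\|_{\mathcal V}\le L_0/\alpha$ and $\|w\|_{\mathcal V}\le R$. For a fine enough rule we get $L(u_\mu)\le L_0+1$ and $D\hat L(u_\mu)(u_\mu-w)\ge\hat L(u_\mu)-\alpha$. We conclude as before. ∎

### 2.2 Masked features and the associated function space

Fix a mask $\gamma\in C_c^\infty(\mathbb R^d)$ with $\gamma>0$ in $D$, and with $\gamma=0$ and $\nabla\gamma\ne0$ on $\partial D$. Define
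$$
\psi_\omega(x)=\frac{\gamma(x)}{\sigma+|\gamma(y)|}\,\varphi_\omega(x).
$$
Since $|\gamma(x)|\le|\gamma(y)|+C|x-y|$, we have
$$
|\partial^\beta\psi_\omega(x)|\le C_\beta\,\sigma^{s-d-|\beta|}e^{-|x-y|^2/(8\sigma^2)}. \tag{2.2}
$$
We say that $\omega'$ is *$\delta$-close* to $\omega$ if $|y-y'|+|\sigma-\sigma'|\le\delta\sigma$. For $\delta\le1/4$, the difference $\psi_\omega-\psi_{\omega'}$ then satisfies (2.2) with an extra factor $\delta$.

Set $m=\lfloor s\rfloor$ and $k=2m+d+2$, so that $2m>s$ and $k>2s$. For $j\ge0$, we measure the content of $z$ at scale $2^{-j}$ by the seminorm
$$
|z|_j=2^{js}\inf\big\{\|z-Z\|_{L^1}+2^{-jk}\|Z\|_{W^{k,1}}:\ Z\in W^{k,1}(D),\ Z=0\text{ on }\partial D\big\}.
$$

**Lemma 5.** *For $z\in\mathcal V_0$ and $\omega\in\Omega$,*
$$
\sum_j|z|_j\le C\|z\|_{B^s_{1,1}},\qquad |z|_j\le C2^{jb}\|z\|_{H^2},\qquad |\psi_\omega|_j\le C\min\{2^j\sigma,(2^j\sigma)^{-1}\}^s .
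$$
*If $\omega'$ is $\delta$-close to $\omega$ and $\delta\le1/4$, the last bound holds for $\psi_\omega-\psi_{\omega'}$ with an extra factor $\delta$.*

The proof is in Appendix A.

**Lemma 6 (Dual estimate).** *There is $\delta_0>0$ with the following property. Let $p$ be a bounded linear functional on $C^2(\overline D)$. Let $W$ be nondecreasing on $(0,1]$, with $\inf W>0$ and $\sigma^{-b}W(\sigma)$ nonincreasing. Suppose that for every $\omega\in\Omega$ some $\omega'\in\Omega$ is $\delta_0$-close to $\omega$ and satisfies $|p(\psi_{\omega'})|\le W(\sigma')$. Then*
$$
|p(z)|\le C\sum_{j\ge0}W(2^{-j})\,|z|_j\qquad\text{for all }z\in\mathcal V_0. \tag{2.3}
$$

*Proof.* **Step 1.** Let $t=2^{-j}$, and let $v\in W^{k,1}(D)$ vanish on $\partial D$. We claim that $v=\int\psi_\omega\,d\mu$ for a measure supported in $\{\sigma\le t\}$ with
$$
\|\mu\|\le Ct^{-s}\big(\|v\|_{L^1}+t^k\|v\|_{W^{k,1}}\big). \tag{2.4}
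$$
Use a partition of unity at scale $t$ to write $v=\sum_iv_i$, with $v_i$ supported in $B(y_i,t)$, $y_i\in\overline D$, and with bounded overlap. Put $A_i=\max_{|\beta|\le2m+1}t^{|\beta|}\|\partial^\beta v_i\|_\infty$. The scaled Sobolev inequality gives
$$
\sum_it^dA_i\le C\big(\|v\|_{L^1}+t^k\|v\|_{W^{k,1}}\big).
$$
The quotient $w=v_i/\gamma$ satisfies
$$
t^{|\beta|}|\partial^\beta w|\le \frac{CA_i}{t+|\gamma(y_i)|},\qquad|\beta|\le2m .
$$
This follows from Leibniz's rule if $\gamma(y_i)\ge2t\|\nabla\gamma\|_\infty$. Otherwise it follows from Hadamard's lemma, $\|v_i/\gamma\|_{C^l}\le C\|v_i\|_{C^{l+1}}$. By Stein's extension operator and a cutoff, we extend $w$ to a function supported in $B(y_i,2t)$ with the same bounds.

Taylor's formula for the heat semigroup, with $T=t^2/2$, reads
$$
w=\sum_{l<m}\frac{e^{T\Delta}(-T\Delta)^lw}{l!}+\int_0^T\frac{\tau^{m-1}}{(m-1)!}\,e^{\tau\Delta}(-\Delta)^mw\,d\tau .
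$$
For $\sigma=\sqrt{2\tau}$ and bounded $g$ supported in $D_1$,
$$
\gamma\, e^{\tau\Delta}g=(2\pi)^{-d/2}\sigma^{-s}\int g(y)\,(\sigma+|\gamma(y)|)\,\psi_{(y,\sigma)}\,dy .
$$
Since $2m>s$, these formulas represent $v_i=\gamma w$ by a measure of mass at most $CA_it^{d-s}$. Summation over $i$ proves (2.4).

**Step 2.** Choose $Z_j$ attaining the infimum in $|z|_j$ within a factor $2$. Set $Z_{-1}=0$ and $|z|_{-1}=0$. Step 1 represents $Z_j-Z_{j-1}$ with bandwidths at most $2^{-j}$ and mass at most $C(|z|_j+|z|_{j-1})$. These masses are summable by Lemma 5, and the features are bounded in $C^2$. Hence $\sum_j(Z_j-Z_{j-1})$ converges in $C^2$, and its sum is $z$. This proves (2.3) with the extra factor
$$
S=\sup_{\omega\in\Omega}|p(\psi_\omega)|/W(\sigma)<\infty .
$$

**Step 3.** Apply Step 2 to $z=\psi_\omega-\psi_{\omega'}$. We have $W(t)\le W(\sigma)\max\{1,(t/\sigma)^b\}$ and $b<s$, so Lemma 5 gives
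$$
|p(\psi_\omega)|\le 2^bW(\sigma)+C\delta_0S\,W(\sigma).
$$
For small $\delta_0$ this implies $S\le2^{b+1}$. ∎

Lemma 5 and Step 2 also show that the RKBS of the masked features is $\mathcal V_0$, with an equivalent norm. In the Dirichlet form, Theorem 3 is understood with $\psi_\omega$ in place of $\varphi_\omega$.

### 2.3 Lower bounds

**Theorem 7.** *Let $F[u]=-\Delta u$, let $u^*$ range over the unit ball of $\mathcal V_0$, and let $\varepsilon$ be small. Suppose that $H^2$ error at most $\varepsilon$ is required for every $u^*$.*

1. *A deterministic algorithm that accesses $f$ through point values, even adaptively, needs at least $c\,\varepsilon^{-d/a}$ of them.*
2. *A linear trial space chosen independently of $u^*$ needs dimension at least $c\,\varepsilon^{-d/a}$.*
3. *For fixed $\lambda>0$, networks $\sum_{i\le N}c_i\psi_{\omega_i}$ with $\|c\|_1\le\varepsilon^{-\lambda}$ need width $N\ge c_\lambda\,\varepsilon^{-d/b}/\log(1/\varepsilon)$.*

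*Proof.* Fix a nonzero smooth bump $\zeta$. Place $I\asymp t^{-d}$ functions $\zeta_i=c\,t^{s-d}\zeta((\cdot-y_i)/t)$ with disjoint supports in $D$. They lie in the unit ball of $\mathcal V_0$, are orthogonal in $H^2$, and have $H^2$ norm of order $t^a$.

An algorithm that makes fewer than $I$ queries on $f=0$ cannot distinguish $\pm\zeta_i$ for some $i$. The orthogonal projection onto a space of dimension at most $I/2$ has trace at most $I/2$, so it misses at least half of $\|\zeta_i\|_{H^2}^2$ for some $i$. Taking $t^a$ to be a large multiple of $\varepsilon$ proves parts 1 and 2.

For part 3, take $t^b$ to be a large multiple of $\varepsilon$. By the Varshamov–Gilbert bound, $e^{cI}$ of the functions $I^{-1}\sum_i\pm\zeta_i$ are $5\varepsilon$-separated in $H^2$. By (2.2), its version for differences, and $a>1/2$, the map $\omega\mapsto\psi_\omega\in H^2$ is Hölder continuous with exponent $1/2$. The admissible networks are therefore covered by $\varepsilon^{-C_\lambda N}$ balls of radius $\varepsilon$. Hence $C_\lambda N\log(1/\varepsilon)\ge cI$. ∎

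## 3. Algorithmic framework

### 3.1 The algorithm

The inputs are an accuracy $\varepsilon\in(0,1/2)$ and an integer tuning parameter $q\ge2$. Stage $\ell$ uses
$$
\varepsilon_\ell=2^{-b\ell},\qquad\alpha_\ell=\varepsilon_\ell^2,\qquad\rho_\ell=2^{2q-\ell},\qquad
\tau_\ell(\sigma)=\alpha_\ell\max\Big\{\Big(\frac\sigma{\rho_\ell}\Big)^a,\ \frac1{\ell+1}\Big(\frac\sigma{\rho_\ell}\Big)^b\Big\}.
$$
The function $\tau_\ell$ is the tolerance in the first-order conditions. Its first term will limit the number of updates, and its second term will limit their cost. The last stage $n$ is the least integer $n\ge q$ with $\varepsilon_n\le\varepsilon$.

*Collocation points.* Define $h$ by $h^a=\varepsilon_n/q$. Let $X=h\mathbb Z^d\cap D$, $K=\#X$ and $\|z\|_X^2=h^d\sum_{x\in X}|z(x)|^2$.

*Candidate nodes.* Level $j$ is the set $D_1\times(2^{-j-1},2^{-j}]$. For each $j\ge0$ with $2^{-j}\ge h$, divide level $j$ into boxes with sides comparable to $2^{-j}/q$. Choose one node in each box, arbitrarily or at random. These nodes form the candidate set $\Xi$.

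*Networks.* For $c\in\mathbb R^\Xi$ put $u_c=\sum_\omega c_\omega\psi_\omega$. Its width $N$ is the number of nonzero coefficients.

*Empirical loss.* To keep updates local we discard the Gaussian tails. Let $T=\sqrt{8a\log(1/h)}$. Set $\Psi_\omega(x)=\iota\psi_\omega(x)$ if $|x-y|\le T\sigma$, and $\Psi_\omega(x)=0$ otherwise. For a given $\theta$, define on $X$
$$
\xi=\sum_\omega c_\omega\Psi_\omega,\qquad r=F(\cdot,\xi)-f_\theta,\qquad\hat L=\tfrac12\|r\|_X^2 .
$$
The dual variable and the associated functional on $C^2(\overline D)$ are
$$
\hat p_\omega=\frac{\partial\hat L}{\partial c_\omega}=h^d\sum_{X}r\,F'(\cdot,\xi)\cdot\Psi_\omega,\qquad p(z)=h^d\sum_Xr\,F'(\cdot,\xi)\cdot\iota z .
$$

*Coordinate model.* Put $H_\omega=q\sigma^{2a}$. Let $t_\omega$ be the minimizer, given by soft thresholding, of
$$
Q_\omega(t)=\hat p_\omega t+\tfrac12H_\omega t^2+\alpha_\ell\big(|c_\omega+t|-|c_\omega|\big).
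$$

> **Algorithm 1.**
>
> **Train$(\ell,\theta)$:** Perform the following moves in any order until none is available.
>
> - **Phase I (insertion).** If $c_\omega=0$ and $H_\omega|t_\omega|\ge\tau_\ell(\sigma)$, set $c_\omega=t_\omega$.
> - **Phase II (update).** If $c_\omega\ne0$ and $H_\omega|t_\omega|\ge\tau_\ell(\sigma)$, add $t_\omega$ to $c_\omega$.
> - **Phase III (pruning).** If $c_\omega\neq0$ and $Q_\omega(-c_\omega)\le-\frac12\tau_\ell(\sigma)|c_\omega|$, set $c_\omega=0$.
>
> **Main loop:** Start from $c=0$.
>
> - Under Assumption 1, call Train$(q,i/I)$ for $i=1,\dots,I:=\lceil1/\varepsilon_q\rceil$. Then call Train$(\ell,1)$ for $\ell=q+1,\dots,n$.
> - Under Assumption 2, call Train$(\ell,1)$ for $\ell=0,\dots,n$.

We charge unit cost for arithmetic operations, elementary functions, and evaluations of $f$, $F$, $F'$ and $\iota\gamma$.

**Theorem 8 (Global convergence and cost).** *Let Assumption 1 hold, or let Assumption 2 hold in Dirichlet form. There are $q_0$ and $C$ such that the following is true for all $q\ge q_0$, all $\varepsilon\in(0,1/2)$, every choice of candidates and every order of moves. Algorithm 1 terminates, and its output satisfies*
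$$
\|u_c-u^*\|_{H^2(D)}\le C\varepsilon,\qquad\|c\|_1\le C_q\log(1/\varepsilon).
$$
*Moreover,*
$$
N\le\#\{\text{moves}\}\le C_q\,\varepsilon^{-d/(s-2)},\qquad K\le C_q\,\varepsilon^{-d/(s-2-d/2)},
$$
*and the algorithm can be implemented with at most $C_qK(\log K)^{d+4}$ operations.*

**Remark 9.**

1. Under Assumption 1, the constants depend on $f$ only through the two bounds in that assumption. They are therefore uniform over the class in Theorem 7, for which $u_\theta=\theta u^*$.
2. The trained width is $O(K^{1-d/(2s-4)})$, while the representer theorem allows a width of order $K$.
3. If $q_0$ is unknown, one can let $q\to\infty$ slowly as $\varepsilon\to0$. This costs an arbitrarily slowly growing factor.

In the proof we write $\alpha=\alpha_\ell$ and $\tau=\tau_\ell$ for the current stage, so that $h^a\le\sqrt\alpha/q$. Under Assumption 2, we have $\theta=1$ and set $u_1=u^*$. The $H^2$ estimate for $A_1$ then holds by the Fredholm alternative.

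### 3.2 Stability of the empirical loss

Let $\|c\|_*$ be the largest $\ell_1$ norm of $c$ on a single level, and suppose $\|c\|_*\le M$. By Lemma 5, $\sup_j|u_c|_j\le CM$. Since $B^s_{1,\infty}=(L^1,W^{k,1})_{s/k,\infty}$, this gives the first of the bounds
$$
\|u_c\|_{B^s_{1,\infty}}\le CM,\qquad|\xi|\le CM,\qquad|\xi-\iota u_c|\le CMh^a . \tag{3.1}
$$
The other two follow from (2.2) and $b>d$. Note that $B^s_{1,\infty}(D)$ embeds compactly in $C^2(\overline D)$. Summing (2.2) over the grid also gives
$$
\|\iota\psi_\omega\|_X\le C\max\{\sigma,h\}^a\quad(\omega\in\Omega),\qquad h^d\sum_X|\iota\psi_\omega|\le C\sigma^b\quad(\omega\in\Xi). \tag{3.2}
$$

We use two known facts. First, since $b>d$, the space $B^b_{1,\infty}(D)$ is an algebra, and composition with a smooth function maps its bounded sets to bounded sets (Runst and Sickel, 1996, Chapters 4 and 5).

Second, for $t>d/2$ and small $h$, we have $\|z\|_X\le C(\|z\|_{L^2}+h^t\|z\|_{H^t})$ by the scaled Sobolev inequality. For integer $t>d/2$, the same inequality holds with $\|z\|_X$ and $\|z\|_{L^2}$ exchanged (Arcangéli, López de Silanes and Torrens, 2007). Splitting an extension of $z\in B^b_{1,\infty}\subset B^a_{2,\infty}$ at frequency $1/h$, we obtain
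$$
\|z\|_X\le C\|z\|_{L^2}+Ch^a\|z\|_{B^b_{1,\infty}},\qquad\|z\|_{L^2}\le C\|z\|_X+Ch^a\|z\|_{B^b_{1,\infty}}. \tag{3.3}
$$

**Lemma 10.** *There are $\eta>0$ and $C$, independent of $M$, with the following property. Let $q$ be large depending on $M$. If $\|c\|_*\le M$ and $e=u_c-u_\theta$ satisfies $\|e\|_{C^2}\le\eta$, then*
$$
\|e\|_{H^2}\le C\hat L^{1/2}+\sqrt\alpha,\qquad p(e)\ge\hat L-\alpha .
$$

*Proof.* Let $\tilde e=\xi-\iota u_\theta$. By (3.1), $\tilde e=\iota e+O_M(h^a)$ on $X$, so $|\tilde e|\le C\eta$ for large $q$. Taylor expansion at $\iota u_\theta$ and at $\xi$ gives
$$
A_\theta e=r+O(\eta|\tilde e|)+O_M(h^a),\qquad F'(\cdot,\xi)\cdot\iota e=r+O(\eta|\tilde e|)+O_M(h^a). \tag{3.4}
$$
Both $\iota e$ and $A_\theta e$ have norm at most $C_M$ in $B^b_{1,\infty}$. By (3.3) and the $H^2$ estimate,
$$
\|\tilde e\|_X+\|e\|_{H^2}\le C\|A_\theta e\|_{X}+C_Mh^a\le C\|r\|_X+C\eta\|\tilde e\|_X+C_Mh^a .
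$$
For small $\eta$ we absorb the middle term. After decreasing $\eta$ if necessary, the second formula in (3.4) gives $p(e)\ge\frac12\|r\|_X^2-C_Mh^{2a}$. Both claims now follow from $h^a\le\sqrt\alpha/q$. ∎

### 3.3 Descent within a stage

We discount bandwidths larger than $\rho_\ell$ by setting
$$
\kappa_\ell(\sigma)=\frac1{1+\frac14(\sigma/\rho_\ell)^a},\qquad S_\ell=\sum_\omega\kappa_\ell(\sigma)|c_\omega|,\qquad\Phi_\ell=\frac{\hat L}{\alpha_\ell}+S_\ell .
$$
We regard a move that changes $c_\omega$ by $t$ as a continuous motion along a segment.

**Lemma 11.** *There is $C_0$ with the following property. Let $P>0$, $M=C_0P$, and let $q$ be large depending on $P$. Suppose that every call of Train up to the current one starts with $\Phi_\ell\le P$. Then no move in these calls increases $\hat L+\alpha\|c\|_1$, and throughout them*
$$
\Phi_\ell\le P,\qquad\|c\|_*\le M,\qquad\sum_{\text{moves of one call}}\tau(\sigma)|t|\le4\alpha P. \tag{3.5}
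$$
*Each of these calls terminates.*

*Proof.* We argue by induction on the moves. Suppose $\|c\|_*\le M$ before a move at $\omega$. By (3.1) and (3.2), $|\hat p_\omega|\le C_M\sigma^b$. Every move has $|t|\le\max\{|c_\omega|,|\hat p_\omega|/H_\omega\}$, so it changes $\xi$ by at most
$$
C|t|\sigma^{b-d}\le CM+C_M/q .
$$
Hence the second derivative of $\hat L$ with respect to $c_\omega$ is at most $C_M\|\Psi_\omega\|_X^2\le H_\omega$ along the segment, for large $q$. The change in $\hat L+\alpha\|c\|_1$ is therefore bounded by $Q_\omega$.

Each move satisfies $Q_\omega(t)\le-\frac12\tau(\sigma)|t|$. This is the rule in Phase III. In Phases I and II it follows from $Q_\omega(t_\omega)\le-\frac12H_\omega t_\omega^2$. By convexity, the inequality also holds along the segment. Since $0\le1-\kappa_\ell\le\tau/(4\alpha)$, the change in $\Phi_\ell$ is at most
$$
-\frac{\tau(\sigma)|t|}{2\alpha}+(1-\kappa_\ell(\sigma))|t|\le-\frac{\tau(\sigma)|t|}{4\alpha}.
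$$
This proves the first and third bounds in (3.5), up to and including the present move.

Now fix a level $j$. As long as $\ell\le2q+j$, we have $\kappa_\ell\ge4/5$ on that level, so its mass is at most $5P/4$. Stage $2q+j+i$, $i\ge1$, consists of one call and has $\tau\ge2^{a(i-1)}\alpha$ on level $j$. It changes the mass there by at most $4P\,2^{-a(i-1)}$. Summation gives $\|c\|_*\le C_0P$ with $C_0=\frac54+4/(1-2^{-a})$, which closes the induction.

Finally, a move in Phase I or II has $\tau|t|\ge\tau^2/H_\omega$. By (3.5) there are finitely many such moves. Each pruning move can be assigned to the preceding insertion at the same node, so the call terminates. ∎

### 3.4 Removal of fine-scale mass

Suppose that a call ends with $\|c\|_*\le M$ and $\Phi_\ell\le P$. For every $\omega\in\Xi$ we then have
$$
|\hat p_\omega|\le\alpha+\tau(\sigma),\qquad c_\omega\hat p_\omega\le-(\alpha-\tau(\sigma))|c_\omega| . \tag{3.6}
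$$
To see this, note that $H_\omega|t_\omega|<\tau(\sigma)$ and $-\hat p_\omega-H_\omega t_\omega\in\alpha\,\partial|\cdot|(c_\omega+t_\omega)$. This gives the first inequality. It also gives the second if $H_\omega|c_\omega|>\tau(\sigma)$, because $c_\omega+t_\omega$ then has the sign of $c_\omega$. If $0<H_\omega|c_\omega|\le\tau(\sigma)$, the failure of the pruning test gives
$$
c_\omega\hat p_\omega+\alpha|c_\omega|<\tfrac12H_\omega c_\omega^2+\tfrac12\tau(\sigma)|c_\omega|\le\tau(\sigma)|c_\omega| .
$$

For $\omega\in\Xi$, the truncation error $|p(\psi_\omega)-\hat p_\omega|$ is at most $C_M\|r\|_Xh^a$. By (3.2), the same quantity bounds $|p(\psi_\omega)|$ when $\sigma<h$. It is at most $\alpha/4$ for large $q$. Every node with $\sigma\ge h$ has a $C/q$-close candidate, so Lemma 6 applies with $W=2\alpha+\tau$. Also, $\tau(\sigma)\le\alpha/2$ for $\sigma\le\rho_\ell/4$. Thus, for $q$ large depending on $P$,
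$$
|p(z)|\le C\sum_j\big(\alpha+\tau(2^{-j})\big)|z|_j,\qquad c_\omega\,p(\psi_\omega)\le-\tfrac\alpha4|c_\omega|\quad\text{if }\sigma\le\rho_\ell/4. \tag{3.7}
$$

The next lemma is the central estimate.

**Lemma 12.** *There is $C_1\ge1$, independent of $P$ and $q$, with the following property. Suppose that $q$ is large depending on $P$, and that a call ends with $\|c\|_*\le C_0P$, $\Phi_\ell\le P$ and $\|u_c-u_\theta\|_{C^2}\le\eta$. Then for every integer $1\le\nu\le q$,*
$$
\frac{\hat L}\alpha+\sum_{\sigma\le2^{-\nu-1}\rho_\ell}|c_\omega|\le C_1\Big(1+\frac{S_\ell}\nu\Big). \tag{3.8}
$$
*If $\rho_\ell\ge4$, then also $\hat L/\alpha+\|c\|_1\le C_1$.*

*Proof.* Fix a cutoff $\rho=2^{-i}\rho_\ell$ with $2\le i\le q+1$. Then $\rho\ge2^{-\ell}$. Split $u_c=u^-+u^+$, where $u^-$ contains the nodes with $\sigma\le\rho$. With $e=u_c-u_\theta$, define
$$
z=u_\theta-u^+=u^--e .
$$
By Lemma 10 and (3.7),
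$$
\hat L-\alpha\le p(e)=p(u^-)-p(z)\le-\frac\alpha4\sum_{\sigma\le\rho}|c_\omega|+|p(z)| . \tag{3.9}
$$
We bound $p(z)$ by (3.7). We use the first expression for $z$ at fine scales and the second at coarse scales.

For $2^{-j}\le\rho$ we have $\tau(2^{-j})\le\alpha$. By Lemma 5, these scales contribute at most
$$
C\alpha\sum_{2^{-j}\le\rho}\big(|u_\theta|_j+|u^+|_j\big)\le C\alpha\Big(1+\sum_{\sigma>\rho}|c_\omega|\,(\rho/\sigma)^s\Big).
$$

For $t=2^{-j}>\rho$ we have
$$
\alpha+\tau(t)\le2\alpha\,(t/\rho)^a+\frac\alpha{\ell+1}(t/\rho)^b .
$$
Since $a<b<s$, Lemma 5 bounds the contribution of $u^-$ at these scales by
$$
C\alpha\sum_{\sigma\le\rho}|c_\omega|\,(\sigma/\rho)^s .
$$
There are at most $\ell$ such scales, and $|e|_j\le Ct^{-b}\|e\|_{H^2}$. Using $\rho^b\ge\sqrt\alpha$ and Lemma 10, we bound the contribution of $e$ by
$$
C\alpha\rho^{-b}\|e\|_{H^2}\le C\sqrt\alpha\,\|e\|_{H^2}\le\tfrac12\hat L+C\alpha .
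$$

Inserting the three bounds in (3.9) gives
$$
\frac{\hat L}\alpha+\sum_{\sigma\le\rho}|c_\omega|\le C+C\sum_\omega|c_\omega|\min\Big\{\frac\sigma\rho,\frac\rho\sigma\Big\}^s. \tag{3.10}
$$
So the mass below the cutoff is controlled by the mass near the cutoff. For every $\sigma$,
$$
\sum_{i\ge2}\min\Big\{\frac{2^i\sigma}{\rho_\ell},\frac{\rho_\ell}{2^i\sigma}\Big\}^s\le C\min\{1,\rho_\ell/\sigma\}^s\le C\kappa_\ell(\sigma).
$$
Averaging (3.10) over $i=2,\dots,\nu+1$ therefore proves (3.8).

If $\rho_\ell\ge4$, take $i=2$. Then $u^+=0$ and no scale exceeds $\rho$, so $|p(z)|\le C\alpha$. The last claim follows from (3.9). ∎

### 3.5 Convergence analysis

We show that every call starts with $\Phi_\ell\le P$. The constant $P$ is chosen first, larger than finitely many constants below that do not depend on $P$ or $q$. Then we set $M=C_0P$ and choose $q_0$.

**Passing to the next stage.** Suppose that a call ends under the hypotheses of Lemma 12. Apply (3.8) with $\nu_0=\lceil2C_1\rceil$. It shows that the nodes with $\sigma>2^{-\nu_0-1}\rho_\ell$ contribute at least $S_\ell/2-C_1$ to $S_\ell$. For these nodes, with $x=\frac14(\sigma/\rho_\ell)^a$,
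$$
\frac{\kappa_{\ell+1}(\sigma)}{\kappa_\ell(\sigma)}=\frac{1+x}{1+2^ax}\le1-\delta_1,
$$
where $\delta_1\in(0,1)$ depends only on $a$ and $\nu_0$. The other weights do not increase. At the start of the next stage we thus have
$$
S_{\ell+1}\le(1-\delta_1/2)S_\ell+C_1 .
$$
Next apply (3.8) with $\nu=q$ to get
$$
\hat L/\alpha_{\ell+1}=4^b\hat L/\alpha_\ell\le4^bC_1(1+S_\ell/q).
$$
If $q\ge4^{b+1}C_1/\delta_1$ and $P\ge4(4^b+1)C_1/\delta_1$, these two bounds yield
$$
\Phi_{\ell+1}\le(1-\delta_1/4)P+(4^b+1)C_1\le P. \tag{3.11}
$$

**Induction under Assumption 1.** We regard each increase of $\theta$ as a continuous motion too. Then $e=u_c-u_\theta$ moves continuously in $C^2$ during the whole run, starting from $e=0$. We prove by induction on the calls that $\Phi_\ell\le P$ and $\|e\|_{C^2}\le\eta/2$ at all times.

As long as $\Phi_\ell\le P$, $\|c\|_*\le M$ and $\|e\|_{C^2}\le\eta$, Lemma 10 and $\ell\ge q$ give
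$$
\|e\|_{H^2}\le(C\sqrt P+1)\,2^{-bq}.
$$
By (3.1), $e$ stays in a compact subset of $C^2(\overline D)$ that does not depend on $q$. For large $q$ this forces $\|e\|_{C^2}\le\eta/2$. By continuity, the network cannot leave this neighborhood while the bounds on $\Phi_\ell$ and $\|c\|_*$ hold.

Lemma 11 preserves those bounds during a call, and (3.11) preserves them between stages. It remains to consider an increase of $\theta$. Before it, $\hat L/\alpha_q+\|c\|_1\le C_1$. This is trivial at the start, and afterwards it follows from Lemma 12 because $\rho_q\ge4$. The increase changes $r$ by at most $\varepsilon_q\|f-F[0]\|_\infty$ at each point. Hence $\Phi_q\le2C_1+C\le P$ throughout the increase, and the induction is complete.

**Induction under Assumption 2.** Initially $\Phi_0=\hat L(0)\le P$. By (3.1), the networks with $\|c\|_*\le M$ lie in a fixed compact set of $C^2$ functions vanishing on $\partial D$. On this set $L$ is continuous and can vanish only at $u^*$. Moreover $\hat L-L(u_c)\to0$ uniformly as $h\to0$. Hence there is $\ell_1$, depending on $P$, such that for $\ell\ge\ell_1$ and large $q$,
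$$
\Phi_\ell\le P\ \text{ and }\ \|c\|_*\le M\quad\Longrightarrow\quad\|u_c-u^*\|_{C^2}\le\eta .
$$
For these stages, Lemma 11 and (3.11) carry the induction. We take $q\ge\ell_1+2$.

Consider the end of a stage $\ell<\ell_1$. The objective has never increased, so $\hat L\le\hat L(0)$. For large $q$ it follows that $L(u_c)\le L(0)+1$. Let $w$ and $R$ be given by Lemma 4 at this level, and note that $R$ does not depend on $P$. By (3.1) and the uniform convergence of Riemann sums on compact sets of integrands,
$$
p(u_c-w)\ge\hat L-\alpha_{\ell_1}
$$
for large $q$. Since $\rho_\ell\ge4$, (3.7) gives $p(u_c)\le-\frac\alpha4\|c\|_1$ and $|p(w)|\le CR\alpha$. Therefore
$$
\hat L/\alpha+\tfrac14\|c\|_1\le1+CR .
$$
The next stage starts with $\Phi_{\ell+1}\le4^{b}(1+CR)\le P$, as required.

**The error.** In both cases the final network satisfies the hypotheses of Lemma 10 with $\theta=1$ and $\hat L\le P\varepsilon_n^2$. Hence
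$$
\|u_c-u^*\|_{H^2}\le(C\sqrt P+1)\,\varepsilon .
$$
There are $O(\log(1/h))$ levels, each of mass at most $M$. This gives the bound on $\|c\|_1$.

### 3.6 Computational cost

Since $2b-2a=d$, a move in Phase I or II of stage $\ell$ satisfies
$$
\frac{\tau(\sigma)|t|}{\alpha}\ge\frac{\tau(\sigma)^2}{\alpha q\sigma^{2a}}=\frac1q\max\Big\{2^{-4aq}\,2^{-d\ell},\ \frac{2^{-4bq}\,\sigma^d}{(\ell+1)^2}\Big\}.
$$
By (3.5), one call contains at most $C_q2^{d\ell}$ such moves, and their bandwidths satisfy $\sum\sigma^d\le C_q(\ell+1)^2$. Each stage has at most $C_q$ calls. Assigning each pruning move to the preceding insertion at the same node, we find
$$
\#\{\text{moves}\}\le C_q2^{dn}\le C_q\varepsilon^{-d/b},\qquad\sum_{\text{all moves}}\sigma^d\le C_qn^3 . \tag{3.12}
$$
The definition of $h$ gives $K\asymp h^{-d}\le C_q\varepsilon^{-d/a}$ and $n\le C\log K$.

To implement the algorithm, store $\xi$ and $rF'(\cdot,\xi)$ on $X$, the numbers $\hat p_\omega$, and a list of the candidates that admit a move. At each point of $X$, at most $C_qT^d\log K$ of the vectors $\Psi_\omega$ are nonzero, and the box structure locates them directly. Computing the stored quantities at the start of a call therefore costs $C_qKT^d\log K$ operations.

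A move at bandwidth $\sigma$ changes $\xi$ at no more than $CKT^d\sigma^d$ points. For each of these points we correct the affected values $\hat p_{\omega'}$ and update the list. Since $T^2\le C\log K$, the move costs at most
$$
C_qK\sigma^d(\log K)^{d+1}
$$
operations. By (3.12), the total is at most $C_qK(\log K)^{d+4}$. This completes the proof of Theorem 8. ∎

## 4. Conclusion and discussion

For the two classes of equations considered here, a sparse RBF network can be trained from the empty network at a cost that matches the information-theoretic bound up to logarithms. Each part of the method has a role in the proof. The factor $\sigma^{s-d}$ ties the penalty to the regularity of the solution. Continuation in $\alpha$ keeps the loss of order $\alpha$. The penalty and the pruning step control redundant mass, so no separate coarsening is needed.

The analysis has limits. The constants are not explicit and may grow rapidly with the dimension, and we report no numerical experiments. Theorem 8 requires a smooth domain and a mask; for the $L^2$ boundary penalty we prove only Theorem 3. We do not prove convergence of the Gauss–Newton iteration of Shao, Pieper and Tian, although under Assumption 2 Theorem 3 applies to the stationary points it reaches. Natural next questions are whether continuation in $\theta$ can be dropped for fully nonlinear equations, and whether adaptive collocation points extend the result to solutions with corner singularities.

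## Appendix A. Proof of Lemma 5

The bound for $\psi_\omega$ follows from (2.2) and $k>2s$, by taking $Z=0$ or $Z=\psi_\omega$. The same argument applies to $\psi_\omega-\psi_{\omega'}$.

For $z\in\mathcal V_0$, let $\sum_{i\ge0}z_i$ be the Littlewood–Paley decomposition of a compactly supported extension of $z$, and put $t_i=\|z_i\|_{L^1(\mathbb R^d)}$. The extension can be chosen so that
$$
\sum_i2^{is}t_i\le C\|z\|_{B^s_{1,1}},\qquad t_i\le C4^{-i}\|z\|_{H^2}. \tag{A.1}
$$
Bernstein's inequality and the trace inequality give, for $0\le l\le k$,
$$
\|z_i\|_{W^{l,1}(D)}\le C2^{il}t_i,\qquad\|z_i\|_{W^{l,1}(\partial D)}\le C2^{i(l+1)}t_i .
$$
Let $g$ be the trace of $\sum_{i\le j}z_i$. Since $z$ vanishes on $\partial D$, $g$ is also the trace of $-\sum_{i>j}z_i$. Hence
$$
\|g\|_{L^1(\partial D)}\le C\sum_{i>j}2^it_i,\qquad\|g\|_{W^{k,1}(\partial D)}\le C\sum_{i\le j}2^{i(k+1)}t_i .
$$
Let $\pi$ be the nearest-point projection onto $\partial D$. Let $\chi$ be a smooth cutoff with $\chi(0)=1$, supported so close to $0$ that $\pi$ is smooth wherever $\chi(\operatorname{dist}(x,\partial D))\ne0$. Put
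$$
\tilde g(x)=g(\pi x)\,\chi\big(2^j\operatorname{dist}(x,\partial D)\big).
$$
Leibniz's rule and interpolation of intermediate derivatives on $\partial D$ give
$$
\|\tilde g\|_{L^1}+2^{-jk}\|\tilde g\|_{W^{k,1}}\le C2^{-j}\big(\|g\|_{L^1(\partial D)}+2^{-jk}\|g\|_{W^{k,1}(\partial D)}\big).
$$
The function $Z=\sum_{i\le j}z_i-\tilde g$ vanishes on $\partial D$, and therefore
$$
2^{-js}|z|_j\le C\sum_{i>j}2^{i-j}t_i+C\sum_{i\le j}2^{(i-j)k}t_i .
$$
Since $2<s<k$, the first two bounds of the lemma follow from (A.1) by summing geometric series. ∎
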